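\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\M}{\mathsf M}
\newcommand{\E}{\mathcal E}
\newcommand{\bfs}{\boldsymbol}
\newcommand{\res}{\operatorname{res}}

\begin{document}

\title[Matroids that require doubly exponential alphabets]
{An almost entropic matroid that requires doubly exponential alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{05B35 (Primary); 94A17, 94A62, 68Q30 (Secondary)}
\keywords{Almost entropic matroids; Entropic polymatroids; Rate of
convergence; Secret sharing; Kolmogorov complexity.}

\begin{abstract}
The rank function of an algebraic matroid can be approximated, with
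error $O(1/\log q)$, by normalized entropies of random variables over
an alphabet of size $q$. We show that this rate does not extend to
almost entropic matroids. We construct an almost entropic matroid for
which every such approximation, whatever the distribution, has error
at least $c/(\log\log q)^4$ for a constant $c>0$. Accuracy
$\varepsilon$ therefore requires an alphabet of size doubly
exponential in $\varepsilon^{-1/4}$.

We derive two consequences. There is an access structure of optimal
information ratio $1$ whose perfect schemes of ratio $1+\varepsilon$
need secrets of $2^{\Omega(\varepsilon^{-1/4})}$ bits. Further, for
sufficiently many strings, Kolmogorov complexity profiles cannot
always be halved with logarithmic precision.
\end{abstract}
\maketitle

\section{Introduction}

A matroid ${\M}:=(\E,r)$ is \emph{almost entropic} if its rank
function is a limit of entropy functions. Such limits describe what
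can be achieved asymptotically in secret sharing and network coding.
The definition, however, says nothing about how large the random
variables must be. To measure this, let
\begin{equation}\label{eq:eps}
\varepsilon_\M(q):=\min_S\ \max_{\mathcal K\subset\E}
\left|\frac{H(S_{\mathcal K})}{\log q}-r(\mathcal K)\right|,
\end{equation}
where $S:=(S_e)_{e\in\E}$ ranges over all random vectors whose
components take at most $q$ values. An almost entropic matroid
satisfies $\varepsilon_\M(q)\to0$ as $q\to\infty$.

Mat\'u\v{s} \cite{Matus24} proved that algebraic matroids are almost
entropic, using the uniform distribution on the rational points of a
variety. His construction gives $\varepsilon_\M(q)=O(1/\log q)$, that
is, the entropies are correct up to a bounded number of bits. Matera
\cite{Matera25} made the constant explicit in terms of the degree of
the variety, and Boege \cite{Boege25} studied the entropies of general
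definable sets over finite fields. One reason for wanting such rates
is that they control the length of the secrets in nearly ideal secret
sharing schemes (see \cite{BeFaMo25}).

It is natural to ask whether this rate belongs to algebraic matroids
or to almost entropic matroids in general. Some almost entropic
matroids are not algebraic, even after scaling \cite{Khazaei26}, but
the basic examples are direct sums of linear matroids and have the
same rate. There are also undecidability results for entropic and
almost entropic matroids \cite{KuYa22,Yashfe25}. They concern exact
membership, and give no lower bound on $\varepsilon_\M$ for a fixed
$\M$. To our knowledge, it was not known whether any almost entropic
matroid has $\varepsilon_\M(q)\log q$ unbounded.

The purpose of this paper is to show that the convergence can be
exponentially slower than in the algebraic case.

\begin{theorem}\label{th:main}
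There exist a loopless almost entropic matroid $\M$ and a constant
$c>0$ such that, for every integer $q\ge4$,
$$\varepsilon_\M(q)\ge\frac{c}{(\log\log q)^4}.$$
\end{theorem}

Accuracy $\varepsilon$ is thus reached with $q=2^{O(1/\varepsilon)}$
for each algebraic matroid, while $\M$ needs
$q\ge2^{2^{\Omega(\varepsilon^{-1/4})}}$. The matroid is very large,
and we do not determine the exact order of $\varepsilon_\M(q)$. We give
two applications.

\begin{corollary}\label{coro:sharing}
There exist an access structure and a constant $c>0$ with the
following properties. The infimum of the information ratios of its
perfect schemes is $1$. Every perfect scheme with a uniform secret of
$\ell\ge2$ bits has a share of at least $\ell+c\,\ell/(\log\ell)^4$
bits.
\end{corollary}

The first assertion rests on \cite{Duality27}; the second is new.

It has been asked whether the Kolmogorov complexities of all the
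subtuples of a tuple of strings can be multiplied by a given factor
with logarithmic precision (see \cite{RoShZi21}). Romashchenko
\cite{Romashchenko25} found obstructions when the scaling must be done
by conditioning on a string. We obtain a negative answer without that
restriction.

\begin{corollary}\label{coro:kolmogorov}
There is a finite set $\E$ for which the following statement is false:
for every tuple of strings $(x_e)_{e\in\E}$ of joint complexity
$\nu\ge2$ there is a tuple $(x'_e)_{e\in\E}$ with
$$\mathrm C(x'_{\mathcal K})=\tfrac12\mathrm C(x_{\mathcal K})
+O\big(\nu/(\log\nu)^6\big)\quad\text{for all }\mathcal K\subset\E.$$
\end{corollary}

The idea of the proof is as follows. The matroid describes long
vectors with entries in a group $G$ of order $32$, whose coordinates
are permuted according to an infinite group $\Gamma$. Finitely many
relations of $\Gamma$ force the coordinates to fall into $2^n$ classes
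of equal size, up to a relative error $O(n^4\varepsilon)$. An arbitrary
approximation has no coordinates, and a single class would carry far
less entropy than the error. We therefore take $2^n$ independent
samples and pass them through a butterfly network, each of whose
outputs collects one class from all the samples. The noncommutativity
of $G$ then implies that two samples can store a positive fraction of
the information in a random set of outputs. This gives
$\log q=\Omega(2^n)$ whenever $n^4\varepsilon$ is small.

Several ingredients are known. We use coset variables as in
\cite{ChYe02}, and we encode group relations by triangles as in
\cite{KuYa22}. The passage to independent samples in
Proposition~\ref{prop:rows} follows the idea of the entropic
Balog--Szemer\'edi--Gowers theorem \cite{Tao10}. Lemma~\ref{lemma:square}
applies the common information argument of \cite{HRSV00,DFZ09} to the
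Mermin--Peres square \cite{Mermin90}. Forcing exponential dimension by
many approximately commuting operations has a precedent for unitary
matrices \cite{CRSV17,Slofstra18}.

The paper is organized as follows. Section~\ref{sec:prelim} collects
the facts on entropy, matroids and groups that we need.
Section~\ref{sec:structure} constructs $\M$ and studies the structure
of its approximations. Section~\ref{sec:main} proves
Theorem~\ref{th:main} and its corollaries.

\section{Preliminaries}\label{sec:prelim}

All random variables take finitely many values, and logarithms are in
base $2$.

\subsection{Entropy and polymatroids}
We use the chain rule and the Shannon inequalities freely, in
particular
\begin{equation}\label{eq:common}
H(Q\mid R)\le H(Q\mid R,S)+H(Q\mid R,T)+I(S;T\mid R).
\end{equation}
For random variables $P_1,Q_1,\dots,P_m,Q_m$ we also have
\begin{equation}\label{eq:amortized}
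\sum_iH(Q_i\mid P_{<i})\le H(Q_1,\dots,Q_m)+\sum_iH(Q_i\mid P_i).
\end{equation}
Indeed, $H(Q_i\mid P_{<i})-H(Q_i\mid P_{<i},Q_{<i})$ is at most
$H(P_i,Q_i\mid P_{<i})-H(P_i,Q_i\mid P_{<i},Q_{<i})$. By the chain
rule, the latter terms add up to at most $\sum_iH(Q_i\mid P_i)$.

An \emph{observation} of a random variable $x$ is the output of a
random map applied to $x$. Different observations use independent
randomness. For families $\mathcal A,\mathcal B$ of observations, put
$$\iota(\mathcal A):=I(x;\mathcal A),\qquad
\iota(\mathcal A\mid\mathcal B):=I(x;\mathcal A\mid\mathcal B).$$
By conditional independence, $\iota$ is a polymatroid. Hence
$\iota(\mathcal A\mid\mathcal B)$ is subadditive in $\mathcal A$ and
nonincreasing in $\mathcal B$. For every function $Q$ of $x$,
\begin{equation}\label{eq:replace}
H(Q\mid\mathcal A)\ge H(Q\mid\mathcal B)-\iota(\mathcal A\mid\mathcal B).
\end{equation}

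\subsection{Almost entropic matroids}
A polymatroid is \emph{almost entropic} if it is a limit of entropy
functions. These polymatroids form a convex cone \cite{ZhYe97}.

If $\M$ is almost entropic, then $\varepsilon_\M(q)\to0$. To see this,
choose variables whose entropies are within $\eta$ of $r$, take $\ell$
independent copies, and replace the atypical values of each component
by one new symbol. The entropies change by $o(\ell)$, and each
component takes at most $2^{\ell(1+2\eta)}+1$ values.

We use the following consequence of results of Helgason and
Mat\'u\v{s} (see \cite[Theorem 12]{Csirmaz21}).

\begin{lemma}\label{lemma:expansion}
Let $g$ be an integer-valued almost entropic polymatroid on a finite
set $\mathcal F$. There is an almost entropic matroid $(\E,r)$ whose
ground set is a disjoint union of independent sets $\E_e$
$(e\in\mathcal F)$, with $r(\bigcup_{e\in\mathcal S}\E_e)=g(\mathcal S)$
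for all $\mathcal S\subset\mathcal F$.
\end{lemma}

\subsection{A finite group}
Let $G$ be the extraspecial group of order $32$ generated by
involutions $a_1,a_2,b_1,b_2$, where $a_ib_i=-b_ia_i$ for $i=1,2$ and
all other pairs of generators commute. Here $-1$ is a central
involution. Put
$$A:=\langle a_1,a_2\rangle,\qquad B:=\langle b_1,b_2\rangle,\qquad
B^+:=\langle B,-1\rangle.$$
For $K\le G$ let $c_K:=\log[G:K]$. Thus $c_1=5$, $c_A=c_B=3$ and
$c_{B^+}=2$.

We say that $K$ \emph{splits} into subgroups $K_1,K_2\le K$ if
$K_1\cap K_2=1$ and $|K_1||K_2|=|K|$. If $G$ splits into $K$ and $K'$,
then $K$ is \emph{complemented}, with complement $K'$. For instance,
$A$ and $B^+$ are complements of each other. Every subgroup of order
$4$ not containing $-1$ is complemented: take the preimage of a
complementary plane in $G/\{\pm1\}\cong\mathbb F_2^4$.

\subsection{An infinite group}
Let $\D:=\Z[1/2]$, whose elements we call \emph{positions}. The group
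$$\Gamma_0:=\langle t,d,u\mid dtd^{-1}=t^2,\ ut^2=t^2u\rangle$$
acts on $\D$ by $tp:=p+1$, $dp:=2p$, and
$$up:=p+2\ \text{ if $p$ is an odd integer},\qquad up:=p\ \text{ otherwise}.$$
The elements $d$, $u$ and $v:=t^{-1}u^{-1}t^3$ fix the position $0$.

Let $\Gamma:=\Z^{(\D)}\rtimes\Gamma_0$, where $\Z^{(\D)}$ is the group of
finitely supported functions $\D\to\Z$, and let $s\in\Z^{(\D)}$ be the
indicator function of $0$. Then $d,u,v$ commute with $s$. The group
$\Gamma$ acts on $\D$ through $\Gamma_0$. It also acts on the right on
the set $\{0,1\}^\D$ of \emph{tapes}, by
$$\big(\tau\cdot(\lambda,g)\big)_p:=\tau_{gp}+\lambda(gp)\bmod2.$$
Let $\mu$ be the uniform product measure on tapes.

\begin{lemma}\label{lemma:models}
The group $\Gamma$ is torsion-free. There is a sequence of finite sets
$\Omega$, each with permutations $\omega\mapsto\omega g$ $(g\in\Gamma)$
and a map $\tau:\Omega\to\{0,1\}^\D$, such that $\omega1=\omega$ and,
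for fixed $g,g'\in\Gamma$ and $p\in\D$, the conditions
$$(\omega g)g'=\omega(gg'),\qquad \omega g\ne\omega\ \text{ if }g\ne1,
\qquad\tau(\omega g)_p=(\tau(\omega)\cdot g)_p$$
hold for a proportion of $\omega\in\Omega$ tending to $1$. For uniform
$\omega$, the law of $\tau(\omega)$ tends to $\mu$.
\end{lemma}
\begin{proof}
The group $\Gamma_0$ is an HNN extension of the torsion-free solvable
group $\langle t,d\rangle$. Hence $\Gamma_0$ and $\Gamma$ are
torsion-free. The kernel of the retraction $u\mapsto1$ acts freely on
the Bass--Serre tree, so it is free. Free groups are sofic, and so is
any group having a sofic normal subgroup with amenable quotient
\cite{ElSz06}. Therefore $\Gamma_0$ is sofic.

Let $L_k$ be the group of permutations $g$ of $\D$ such that
$g(p+2^k)=gp+2^k$ and $gp-p\in2^{-k}\Z$ for all $p$. It embeds in a
Cartesian power of $\Z\wr\mathrm{Sym}(4^k)$, so it has an abelian normal
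subgroup with locally finite quotient. The increasing union of the
$L_k$ is thus amenable. It contains the permutations $t,u$ and is
normalized by $d$. It follows that the image $P$ of $\Gamma_0$ in
$\mathrm{Sym}(\D)$ is amenable, and so is $\Gamma_1:=\Z^{(\D)}\rtimes P$.

Now $\Gamma$ embeds in $\Gamma_1\times\Gamma_0$. Let $\Omega$ be the
product of a right F\o lner set of $\Gamma_1$, on which the partial
right multiplications are extended to permutations, and a sofic
approximation of $\Gamma_0$. Let $\tau(\omega)$ be the image of the zero
tape under the first coordinate of $\omega$. The three conditions
follow. Any limit of the laws of $\tau(\omega)$ is invariant under
flipping each position, and hence equals $\mu$.
\end{proof}

\section{The matroid and the structure of its approximations}
\label{sec:structure}

\subsection{Construction of the matroid}
Let $\Sigma\subset\Gamma$ be the set of products of at most $20$ factors
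$s^{\pm1},t^{\pm1},d^{\pm1},u^{\pm1}$. Let $\mathcal C$ be the finite
algebra of sets of tapes that depend only on the positions in
$\Sigma\cdot0$. Put $C_b:=\{\tau:\tau_0=b\}$ for $b=0,1$.

For $\Omega$ as in Lemma~\ref{lemma:models}, let $X,Y,Z$ be independent
and uniform in $G^\Omega$. We consider the following finite family
$\mathcal F$ of random variables, indexed independently of $\Omega$.
\begin{itemize}
\item The variable $Z$ and, for $K\le G$ and $C\in\mathcal C$, the
vectors of cosets
$$X[K,C]:=(X(\omega)K:\tau(\omega)\in C),\qquad
Y[K,C]:=(Y(\omega)K:\tau(\omega)\in C).$$
We omit $C$ when it is the set of all tapes, so that $X=X[1]$.
\item For $g\in\Sigma$, the vector
$R^{XY}_g:=(X(\omega)Y(\omega g)^{-1})_{\omega\in\Omega}$, and the
analogous vectors $R^{XZ}_g$ and $R^{YZ}_g$.
\item For $b=0,1$, the restriction $R^{XY}_{C_b}$ of $R^{XY}_1$ to the
$\omega$ with $\tau(\omega)\in C_b$.
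\end{itemize}

\begin{lemma}\label{lemma:rational}
For every $\mathcal S\subset\mathcal F$, the limit
$h(\mathcal S):=\lim H(\mathcal S)/|\Omega|$ exists and is rational.
\end{lemma}
\begin{proof}
Form a graph on $\{X,Y,Z\}\times\Omega$ by joining the two entries that
occur in each coordinate of each variable $R\in\mathcal S$. For a
component $Q$, let $K_Q$ be the intersection of the subgroups $K$ such
that $\mathcal S$ records the $K$-coset of some entry in $Q$. The
variable $Z$ records $1$-cosets, and an empty intersection is $G$.
Right multiplication of the entries by elements of $G$ preserves the
value of $\mathcal S$ exactly when these elements are constant on each
$Q$ and lie in $K_Q$. Hence
$$H(\mathcal S)=15|\Omega|-\sum_Q\log|K_Q|,$$
and each $\log|K_Q|$ is an integer.

Components with more than $L$ vertices contribute at most
$15|\Omega|/L$ to the sum. By Lemma~\ref{lemma:models}, the graph
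converges locally to the corresponding graph on
$\{X,Y,Z\}\times\Gamma$, where $\gamma$ carries the tape $\tau\cdot\gamma$
and $\tau$ has law $\mu$. So the limit exists, and only the finite
components of the latter graph matter.

If $\mathcal S$ contains both $R^{XY}_{C_0}$ and $R^{XY}_{C_1}$, replace
them by $R^{XY}_1$. Consider first the edges given by the variables
$R_g$. They are invariant under left translation, so a component meets
each of the three layers in the empty set or a coset of a subgroup.
As $\Gamma$ is torsion-free, a finite component has at most one vertex
in each layer.

Now add the edges of the remaining $R^{XY}_{C_b}$, if there is one. The
finite components still have at most three vertices, except in one
case: the previous components are sets $Q_\gamma$ containing
$(X,\gamma)$ and $(Y,\gamma g^{-1})$, for some fixed $g\ne1$. Outside this
case, the sum is governed by finitely many bits of $\tau$, and its
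normalized limit is rational.

In the exceptional case, $Q_\gamma$ is joined to $Q_{\gamma g}$ when
$\tau\cdot\gamma\in C_b$. The new components are runs
$Q_\gamma,Q_{\gamma g},Q_{\gamma g^2},\dots$, which we count by their first
member. Choose a finite $\D_1\subset\D$ whose bits determine $K_{Q_1}$,
whether a run starts at $Q_1$, and whether it continues. Enlarge $\D_1$
so that it contains each finite $g$-orbit that it meets, and meets
each infinite one in consecutive points. The restrictions of
$\tau\cdot g^j$ to $\D_1$, for $j\ge0$, form a finite Markov chain with
rational transition probabilities, since each step reads only bits of
$\tau$ not read before. Adjoin to the state the intersection of the
subgroups met so far, and stop when the run ends. The required limit is
an integer combination of absorption probabilities of this chain, and
is therefore rational.
\end{proof}

Choose a positive integer $m_0$ such that $m_0h$ is integer-valued.
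\emph{We define $\M$ to be the matroid that Lemma~\ref{lemma:expansion}
associates with $m_0h$.} It is loopless and almost entropic.

The following properties of $h$ are immediate from the construction.
Here ``determines'' means that the conditional value of $h$ is zero.
\begin{enumerate}
\item[(H1)] $h(X[K,C])=h(Y[K,C])=\mu(C)c_K$, $h(Z)=h(R_g)=5$, and
$h(X,Y,Z)=15$.
\item[(H2)] $X[K,C]$ determines $X[L,C']$ if $K\le L$ and
$C'\subset C$. The pair $X[K,C],X[K,C']$ determines $X[K,C\cup C']$. The
pair $X[K],X[L]$ determines $X[K\cap L]$.
\item[(H3)] Any two of $X,Y,R^{XY}_g$ determine the third, and likewise
for $R_g^{XZ}$ and $R_g^{YZ}$. Given $R^{XY}_g$, the variables $X[K,C]$
and $Y[K,Cg]$ determine each other, if $C,Cg\in\mathcal C$.
\item[(H4)] Given $R^{XY}_{C_b}$, the variables $X[K,C_b]$ and $Y[K,C_b]$
determine each other. Moreover, $R^{XY}_{C_b}$ is determined by
$R^{XY}_1$, and also by the pair $X[1,C_b],Y[1,C_b]$.
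\item[(H5)] $R^{XZ}_{gp}$ and $R^{YZ}_p$ determine $R^{XY}_g$, for
$g,p,gp\in\Sigma$.
\end{enumerate}

\subsection{Independent samples}
Fix $q\ge4$ and a random vector attaining the minimum in
\eqref{eq:eps}. Put
$$N:=m_0\log q,\qquad\Delta:=\varepsilon_\M(q)\log q.$$
Grouping the components into the blocks $\E_e$, we obtain random
variables indexed by $\mathcal F$, which we denote by the same letters.
They satisfy $|H(\mathcal S)-Nh(\mathcal S)|\le\Delta$, and the variable
$e$ takes at most $2^{Nh(e)}$ values. From now on, ``determines'' means
that the conditional entropy is $O(\Delta)$. All implied constants are
absolute.

We first replace these variables by a system on which constructions
can be iterated. It consists of a random variable $x$, functions
$x[K,C]$ of $x$, and a random map $\rho_\lambda(x,y)$ for each \emph{type}
$\lambda\in\{1,s,t,d,u,C_0,C_1\}$. Independent copies of $x$ are called
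\emph{rows}.

A \emph{network} is a loopless directed multigraph whose vertices are
independent rows and whose edges have types. An edge of type $\lambda$
from $x$ to $y$ carries a \emph{label} $\rho_\lambda(x,y)$. The labels are
observations of the family of all rows, and $\iota$ refers to this
family. Edges of type $C_0$ or $C_1$ are \emph{half-edges}, and the
others are \emph{full}. A cycle of full edges is \emph{balanced} if the
product of its types is $1$ in $\Gamma$, where edges traversed backwards
contribute inverses.

\begin{proposition}\label{prop:rows}
There is such a system with the following properties.
\begin{enumerate}
\item[(P1)] $H(x)=5N+O(\Delta)$ and $H(x[K,C])\le N\mu(C)c_K$. The
variable $x[1]$ determines $x$, and the $x[K,C]$ satisfy \textup{(H2)}.
\item[(P2)] Given the label $\rho_g(x,y)$ of a full edge, $x[K,C]$ and
$y[K,Cg]$ determine each other, if $C,Cg\in\mathcal C$. Given
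$\rho_{C_b}(x,y)$, the same holds for $x[K,C_b]$ and $y[K,C_b]$.
\item[(P3)] If $\Lambda$ is the family of labels of a balanced cycle of
length at most $20$, then $I(x;\Lambda)=O(\Delta)$ for each row $x$ of the
cycle.
\item[(P4)] Both $\iota\big(\rho_{C_b}(x,y)\mid\rho_1(x,y)\big)$ and
$\iota\big(\rho_{C_b}(x,y)\mid x[1,C_b],y[1,C_b]\big)$ are $O(\Delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathsf X$ be the tuple of all $X[K,C]$ and $R^{XZ}_g$. Let
$\mathsf Y$ be the tuple of all $Y[K,C]$ and $R^{YZ}_g$, and $\mathsf R$
the tuple of all $R^{XY}_\lambda$. By (H1)--(H3), given $Z$, each of
$\mathsf X,\mathsf Y$ has entropy $5N+O(\Delta)$, and
$I(\mathsf X;\mathsf Y\mid Z)=O(\Delta)$.

Draw a pair $\mathsf b:=(\mathsf Y,Z)$. Let the rows be conditionally
independent copies of $\mathsf X$ given $\mathsf b$. For an edge from $x$
to $y$, draw a new $\mathsf Y'$ from the conditional law of $\mathsf Y$
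given $(x,y,Z)$. Both $(x,\mathsf Y',Z)$ and $(y,\mathsf Y',Z)$ have the
law of $(\mathsf X,\mathsf Y,Z)$. Extend these triples independently by
tuples $\mathsf R'$ and $\mathsf R''$, using the conditional law of
$\mathsf R$. The label $\rho_g$ consists of the component $R^{XY}_g$ of
$\mathsf R'$ and the component $R^{XY}_1$ of $\mathsf R''$. The label
$\rho_{C_b}$ consists of the components $R^{XY}_{C_b}$ of both.

We prove the properties for entropies conditional on $\mathsf b$.
Properties (P1) and (P2) follow from (H1)--(H4). Since $x,y$ are
independent given $\mathsf b$,
\begin{equation}\label{eq:middle}
H(\mathsf Y'\mid x,y,\mathsf b)=H(\mathsf Y\mid x,y,Z)
\ge H(\mathsf Y\mid Z)-2I(\mathsf X;\mathsf Y\mid Z)\ge5N-O(\Delta).
\end{equation}

For (P3), let the cycle have length $\ell$. Let $\mathcal V$ consist of
the components $X$ of its $\ell$ rows and the components $Y$ of its
$\ell$ tuples $\mathsf Y'$. These tuples and rows are determined by
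$\mathcal V$ and $Z$. Hence \eqref{eq:middle} gives
$H(\mathcal V\mid\mathsf b)\ge10\ell N-O(\Delta)$.

As the cycle is balanced, there are $p_x\in\Sigma$ with $p_x=gp_y$ for
each edge of type $g$ from $x$ to $y$. Let $\mathcal Q$ consist of the
component $R^{XZ}_{p_x}$ of each row $x$ and, for each edge from $x$ to
$y$, the component $R^{YZ}_{p_y}$ of its tuple $\mathsf Y'$. Both
$\mathcal V$ and $\mathcal Q$ have entropy at most $10\ell N$. Together
they determine $Z$, so
$$H(\mathcal V,\mathcal Q)\ge H(Z)+H(\mathcal V\mid Z)-O(\Delta)
\ge5N(2\ell+1)-O(\Delta).$$
By (H3) and (H5), each of $\mathcal V$ and $\mathcal Q$ determines
$\Lambda$. So \eqref{eq:common} yields
$$H(\Lambda)\le I(\mathcal V;\mathcal Q)+O(\Delta)\le5N(2\ell-1)+O(\Delta).$$
It follows that $H(\mathcal V\mid\Lambda,\mathsf b)\ge5N-O(\Delta)$. Since
$x$ and $\Lambda$ determine $\mathcal V$, we get
$H(x\mid\Lambda,\mathsf b)\ge5N-O(\Delta)$, which proves (P3).

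For (P4), let $\rho'_1$ be the label of type $1$ obtained from the same
$\mathsf R',\mathsf R''$ as $\rho_{C_b}$. It determines $\rho_{C_b}$. By (P2),
and by (P3) for two parallel edges, the entropy of $(x,y)$ is
$5N+O(\Delta)$ both given $\rho_1$ and given $\rho_1,\rho'_1$. This proves
the first estimate. For the second, $\rho_{C_b}$ is determined by
$x[1,C_b]$, $y[1,C_b]$ and $\mathsf Y'$, while
$I(x,y;\mathsf Y'\mid\mathsf b)=O(\Delta)$ by \eqref{eq:middle}.

Finally, we fix $\mathsf b$. The upper bounds on $H(x[K,C])$ hold for
every value of $\mathsf b$, by the bounds on the alphabets. The other
assertions say that finitely many quantities are $O(\Delta)$, namely
$5N-H(x[1])$ and certain conditional entropies and mutual informations.
These are nonnegative for every value of $\mathsf b$, and their sum has
mean $O(\Delta)$. We choose a value at which the sum is at most its mean.
\end{proof}

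By (P1), $H(x[K])=Nc_K+O(\Delta)$ whenever $K$ is complemented. By (P3)
for two parallel edges, $I(x;\rho_1(x,y))$ and $I(y;\rho_1(x,y))$ are
$O(\Delta)$.

\subsection{Arrays and gates}
Let $J$ be a finite set. An \emph{array} is a family
$\bfs x=(x_i)_{i\in\{0,1\}^J}$ of rows. Put $H_J:=5N2^{|J|}$ and
$\Delta_J:=2^{|J|}\Delta$. A \emph{gate} from $\bfs x$ to $\bfs y$ is one
of the following sets of edges, where $\alpha,\beta\in J$ and $i$ runs
over $\{0,1\}^J$.
\begin{itemize}
\item The gate $g\in\{1,t,d,u\}$ joins $x_i$ to $y_i$ with type $g$.
\item The gate $\sigma_\alpha$ joins $x_i$ to $y_i$ with type
$s^{i_\alpha}$.
\item The gate $\pi_{\alpha\beta}$ joins $x_i$ to $y_{i'}$ with type $1$,
where $i'$ is $i$ with the bits $\alpha,\beta$ exchanged.
\item The gate $\chi_\alpha$ joins $x_i$ to $y_i$ with type $C_0$, and
$x_i$ to $y_{i'}$ with type $C_1$, where $i'$ is $i$ with the bit
$\alpha$ flipped.
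\end{itemize}

Each gate defines a permutation of $\{0,1\}^J\times\Gamma$. The pair
$(i,\gamma)$ follows the edge that leaves $x_i$. If this edge is full,
then $\gamma$ is multiplied on the right by its type. For $\chi_\alpha$,
the pair follows the half-edge whose type contains the tape
$\bfs0\cdot\gamma$, and $\gamma$ is unchanged. We compose words in the
gates and their inverses from left to right. A word of length between
$2$ and $20$ that acts trivially is a \emph{short relation}.

A word of length $\ell$ also defines a path of $\ell+1$ distinct arrays,
in which an inverse letter is a gate placed backwards. Let $\bfs x$ and
$\bfs y$ be its ends and $\Lambda$ its labels. By (P1) and (P2), for
every $K\le G$,
\begin{equation}\label{eq:transport}
H(\bfs y[K]\mid\bfs x[K],\Lambda)=O(\ell\Delta_J),\qquad
H(\text{all rows}\mid\bfs x,\Lambda)=O(\ell\Delta_J).
\end{equation}
The same holds with $\bfs x$ and $\bfs y$ exchanged. For a network
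$\mathcal N$, let $\res(\mathcal N)$ be the entropy of all its rows given
all its labels.

\begin{lemma}\label{lemma:short}
If $\mathcal N$ is a cycle of arrays whose gates spell a short relation,
then $\res(\mathcal N)\ge H_J-O(\Delta_J)$.
\end{lemma}
\begin{proof}
The network is a disjoint union of copies of the one obtained by
discarding the elements of $J$ that do not occur in the relation. We
may thus assume that $|J|\le40$.

Let $g_k\in\Gamma_0$ be the product of the letters
$t^{\pm1},d^{\pm1},u^{\pm1}$ among the first $k$ letters of the relation.
Let $\D_1$ be the set of positions $g_k0$. Fix an index $i$ and a set
$C$ of tapes given by prescribing all the bits in $\D_1$. After $k$
letters, every $(i,\gamma)$ with $\bfs0\cdot\gamma\in C$ has moved to
$(i_k,\gamma p_k)$, where $i_k$ and $p_k$ depend only on $(i,C)$. The set
$Cp_k$ prescribes the bits in $g_k^{-1}\D_1$. This set of positions
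contains $0$ and lies in $\Sigma\cdot0$.

Call $y[1,Cp_k]$ a \emph{cell}, where $y$ is the row $i_k$ of the $k$th
array. Let $\mathcal O(i,C)$ be the family of cells along this
trajectory. As the gates act bijectively, these families partition the
set of all cells. By the chain rule,
\begin{equation}\label{eq:cells}
\res(\mathcal N)\ge\sum_{i,C}
H\big(\mathcal O(i,C)\mid\text{all labels, all other cells}\big).
\end{equation}

Fix $(i,C)$, and let $x$ be the first row of its trajectory. Next to
each half-edge of the trajectory, add a parallel edge of type $1$. Since
the relation acts trivially, the added edges and the full edges of the
trajectory form a balanced cycle. Let $\Lambda$ be its labels. Let
$\mathcal B$ consist of $\Lambda$, of $x[1,\bar C]$, where $\bar C$ is the
complement of $C$, and of all the rows outside the cycle.

By (P2), $\mathcal B$ determines all the cells outside $\mathcal O(i,C)$.
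We claim that $\iota(\rho\mid\mathcal B)=O(\Delta)$ for every label $\rho$
of $\mathcal N$. For an edge of the trajectory, this is trivial or
follows from the first part of (P4). Any other full edge has both ends
outside the cycle. Any other half-edge, of type $C_b$, joins rows $y$
whose parts $y[1,C_b]$ are determined by cells outside $\mathcal O(i,C)$,
so the second part of (P4) applies. This proves the claim.

By \eqref{eq:replace}, the corresponding term of \eqref{eq:cells} is at
least $H(x[1,C]\mid\mathcal B)-O(\Delta)$. The rows outside the cycle are
independent of $(x,\Lambda)$. Hence (P1) and (P3) give
$$H(x[1,C]\mid\mathcal B)\ge H(x\mid\Lambda)-H(x[1,\bar C])-O(\Delta)
\ge5N\mu(C)-O(\Delta).$$
Summing over $(i,C)$ proves the lemma.
\end{proof}

A \emph{move} replaces a nonempty subword $w_1$ by a nonempty word $w_2$
such that $w_1w_2^{-1}$ is a short relation. Let $\mathcal N(w)$ be the
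network formed by a path $w$ from $\bfs x$ to $\tilde{\bfs x}$, together
with a gate $1$ from $\bfs x$ to $\tilde{\bfs x}$.

\begin{lemma}\label{lemma:move}
A move changes $\res(\mathcal N(w))$ by $O(\Delta_J)$.
\end{lemma}
\begin{proof}
Add to $\mathcal N(w)$ a path $w_2$ with the same ends as $w_1$. The
change in $\res$ is the entropy of the new rows, minus $\iota$ of the new
labels given the old ones. By submodularity, it is at least the change
caused by adding $w_2$ to the path $w_1$ alone. That path has
$\res\le H_J+O(\Delta_J)$ by \eqref{eq:transport}, and the resulting cycle
has $\res\ge H_J-O(\Delta_J)$ by Lemma~\ref{lemma:short}. So $\res$
decreases by at most $O(\Delta_J)$.

Now delete the gates and interior arrays of $w_1$. By
\eqref{eq:transport}, this again decreases $\res$ by at most
$O(\Delta_J)$. As moves are reversible, the lemma follows.
\end{proof}

\subsection{Butterfly networks}
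Put $\theta_\alpha:=\sigma_\alpha\chi_\alpha\sigma_\alpha^{-1}$. This word
sends $(i,\gamma)$ to $(i',\gamma s^{i_\alpha-b})$, where $b$ is the bit of
$\bfs0\cdot\gamma$ at position $0$, and $i'$ is $i$ with $i_\alpha$ replaced
by $b$. Thus $\theta_\alpha$ exchanges the index bit $\alpha$ with the tape
bit $0$, and $t^j\theta_\alpha t^{-j}$ exchanges it with the tape bit $j$.
For $\alpha\ne\beta$, the following pairs of words therefore differ by one
move:
\begin{itemize}
\item $\theta_\alpha^{-1}$ and $\theta_\alpha$;
\item $g\theta_\alpha$ and $\theta_\alpha g$, for
$g\in\{d^{\pm1},u^{\pm1},v^{\pm1}\}$;
\item $\theta_\alpha(t\theta_\beta t^{-1})$ and
$(t\theta_\beta t^{-1})\theta_\alpha$;
\item $\theta_\alpha\theta_\beta\pi_{\alpha\beta}\theta_\beta$ and $1$.
\end{itemize}

Fix $n\ge1$, and put $m:=2^n$ and $\Delta_n:=n^4\Delta$. Let
$J:=\{\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\}$, so that an array has
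$m^2$ rows. Define
$$w_\alpha:=\prod_{j=1}^nt^j\theta_{\alpha_j}t^{-j},\qquad
w_\beta:=\prod_{j=1}^nt^j\theta_{\beta_j}t^{-j},\qquad
\Pi:=\prod_{j=1}^n\pi_{\alpha_j\beta_j}.$$

\begin{proposition}\label{prop:transpose}
The family $\Lambda^+$ of all labels of
$\mathcal N(w_\alpha w_\beta\Pi w_\beta^{-1})$ satisfies
$$I(\bfs x;\Lambda^+)=O(m^2\Delta_n).$$
\end{proposition}
\begin{proof}
We first show that, for $1\le k\le n$ and $\alpha\ne\beta$, the words
$\theta_\alpha$ and $t^k\theta_\beta t^{-k}$ can be interchanged in
$O(n^2)$ moves. Write $k=2^e(2l+1)$. The word $t^{2k'}$ can be changed
into $dt^{k'}d^{-1}$ in $O(k')$ moves. Using $t^2u=ut^2$ and $t^3=utv$, the
word $t^{2l+1}$ can be changed into $u^ltv^l$ in $O(l^2)$ moves. Hence
$O(n^2)$ moves change $t^k$ into $w't\,w''$, where $w':=d^eu^l$ and
$w'':=v^ld^{-e}$.

Moving $\theta_\beta$ through $w''$, we change $t^k\theta_\beta t^{-k}$ into
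$w'(t\theta_\beta t^{-1})w'^{-1}$. The word $\theta_\alpha$ passes through
the latter in $O(n)$ moves, after which we undo the substitutions. This
proves the assertion.

The word $w_\alpha w_\beta\Pi w_\beta^{-1}$ has four factors for each $j$.
By the above, two factors with different $j$ can be interchanged in
$O(n^2)$ moves. For the factors of $\Pi$ this is clear, as
$\pi_{\alpha_j\beta_j}$ commutes with every gate not involving $\alpha_j$ or
$\beta_j$. So $O(n^4)$ moves sort the factors according to $j$. The four
factors with a given $j$ reduce in $O(n)$ moves to
$t^j\theta_{\alpha_j}\theta_{\beta_j}\pi_{\alpha_j\beta_j}\theta_{\beta_j}t^{-j}$,
and then to $1$.

By Lemmas~\ref{lemma:short} and~\ref{lemma:move}, the network has
$\res\ge H_J-O(m^2\Delta_n)$. Its length is $O(n^2)$, so
\eqref{eq:transport} gives $H(\bfs x\mid\Lambda^+)\ge H_J-O(m^2\Delta_n)$,
as required.
\end{proof}

The path $w_\alpha$ is a disjoint union of $m$ copies of one network, one
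for each value of the $\beta$-bits. We call this network the
\emph{butterfly}. It has $m$ input rows $x_i$ and $m$ output rows $y_k$,
which we index by $1,\dots,m$. The path $w_\beta$ also consists of $m$
butterflies, one for each value of the $\alpha$-bits. As the copies are
independent, Proposition~\ref{prop:transpose} shows that the labels
$\Lambda$ of a butterfly satisfy
\begin{equation}\label{eq:public}
I(x_1,\dots,x_m;\Lambda)=O(m\Delta_n).
\end{equation}
Moreover, \eqref{eq:transport} holds for its inputs and outputs with
error $O(m\Delta_n)$.

In summary, every approximation of $\M$ yields a butterfly with $2^n$
inputs. Its labels reveal almost nothing about the inputs, and they
let us compute the outputs from the inputs and conversely. The error
per row is only polynomial in $n$.

\section{The lower bound on the rate of approximation}\label{sec:main}

\subsection{Observations defined by sets of outputs}
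For $f\subset\{1,\dots,m\}$, write $y_f:=(y_k)_{k\in f}$ and
$\phi:=|f|/m$. For an input index $i$ of a butterfly, put
$$U_f:=(\Lambda,x_{<i},y_f),\qquad V_f:=(\Lambda,x_{<i},y_f[B]).$$
We regard each of these as the output of a random map applied to the
row $x:=x_i$. Note that $V_f$ is a function of $U_f$. We also define an
observation $W_f$ of a row $\tilde x$: take a new row $x$, and output
$\rho_1(x,\tilde x)$ together with an observation $V_f$ of $x$.

Throughout this section $i$ is uniform, it is the same for all
observations, and all laws and entropies are conditional on it. In other
words, every estimate is an average over $i$.

\begin{lemma}\label{lemma:mass}
For every $f$, the following estimates hold.
\begin{enumerate}
\item $H(x[K]\mid U_f)\le(1-\phi)Nc_K+O(\Delta_n)$ for every $K\le G$, with
equality up to $O(\Delta_n)$ if $K$ is complemented.
\item $H(x[K]\mid V_f)\le(1-\phi)Nc_K+O(\Delta_n)$ if $B\le K$.
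\item $I(x;V_f)\le3\phi N+O(\Delta_n)$ and
$I(x;V_f\mid x[B])=O(\Delta_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bfs x$ and $\bfs y$ be the inputs and outputs. By the chain rule
and \eqref{eq:transport},
$$mH(x[K]\mid U_f)\le H(\bfs x[K]\mid\Lambda,y_f)
\le(m-|f|)Nc_K+O(m\Delta_n).$$
The same argument proves (2), since $y_k[B]$ determines $y_k[K]$ when
$B\le K$.

Next, $mH(x\mid U_f)=H(\bfs x\mid\Lambda,y_f)\ge H(\bfs x\mid\Lambda)-H(y_f)$.
With \eqref{eq:public}, this gives
$H(x\mid U_f)\ge5(1-\phi)N-O(\Delta_n)$. If $K'$ is a complement of $K$,
then $x[K]$ and $x[K']$ determine $x$. So the upper bound for $K'$ gives
the lower bound for $K$ in (1).

In the same way, $H(x\mid V_f)\ge5N-3\phi N-O(\Delta_n)$, which is the
first part of (3). By (2), $I(x[B];V_f)\ge3\phi N-O(\Delta_n)$. Subtracting
gives the second part.
\end{proof}

The next lemma says that observing each input of a butterfly separately
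through $W_f$ reveals the $B$-cosets of its outputs in $f$. This is where
the second index of the arrays is used.

\begin{lemma}\label{lemma:outputs}
Consider a butterfly with inputs $\tilde x_j$, outputs $\tilde y_k$ and
labels $\tilde\Lambda$. Let $\bfs W$ consist of one observation $W_f$ of
each input. Then
\begin{equation}\label{eq:outputs}
H(\tilde y_f[B]\mid\tilde\Lambda,\bfs W)=O(m\Delta_n).
\end{equation}
Further, two observations $W_f,W'_f$ of the same row $\tilde x$, with
independent randomness, satisfy
\begin{equation}\label{eq:stable}
I(\tilde x;W'_f\mid W_f)=O(\Delta_n).
\end{equation}
\end{lemma}
\begin{proof}
Write the network of Proposition~\ref{prop:transpose} as
$$\bfs x\xrightarrow{\ w_\alpha\ }\bfs y\xrightarrow{\ w_\beta\ }\bfs y'
\xrightarrow{\ \Pi\ }\tilde{\bfs y}\xleftarrow{\ w_\beta\ }\tilde{\bfs x}
\xleftarrow{\ 1\ }\bfs x.$$
Index the rows by pairs, with the $\alpha$-bits first. Let $\Lambda_0$ be
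the labels between $\bfs x$ and $\bfs y$. Let $\Lambda'_i$ be the labels of
the edges $x_{ij}\to\tilde x_{ij}$ for all $j$, and of the butterfly with
inputs $(\tilde x_{ij})_j$. Put
$$P_i:=(x_{ij})_j,\qquad Q_i:=(\tilde y_{ik}[B])_{k\in f},\qquad
T:=(y_{kj}[B])_{k\in f,\ 1\le j\le m}.$$
Then $\mathcal V_i:=(\Lambda_0,P_{<i},T)$ consists of one observation $V_f$
of each row $x_{ij}$, with independent randomness. So \eqref{eq:outputs}
amounts to
$$\sum_iH(Q_i\mid\Lambda'_i,\mathcal V_i)=O(m^2\Delta_n).$$

The path from $\bfs y$ to $\bfs y'$ preserves the first index, and $\Pi$
exchanges the two indices. Hence \eqref{eq:transport} shows that
$$H(Q_1,\dots,Q_m\mid T,\Lambda^+),\qquad\sum_iH(Q_i\mid P_i,\Lambda'_i),
\qquad H(T\mid\bfs x,\Lambda_0)$$
are all $O(m^2\Delta_n)$. Now
$$H(Q_i\mid\Lambda'_i,\mathcal V_i)\le H(Q_i\mid\Lambda^+,\mathcal V_i)
+I(P_i;\Lambda^+\mid\mathcal V_i)+H(Q_i\mid P_i,\Lambda'_i).$$
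The first terms add up to $O(m^2\Delta_n)$, by \eqref{eq:amortized}
conditional on $(\Lambda^+,T)$. By the chain rule, the second terms add up
to
$$I(\bfs x;\Lambda^+\mid\Lambda_0,T)\le I(\bfs x;\Lambda^+)
+H(T\mid\bfs x,\Lambda_0),$$
which is $O(m^2\Delta_n)$ by Proposition~\ref{prop:transpose}. This proves
\eqref{eq:outputs}.

For \eqref{eq:stable}, let $\bfs W'$ be a second family like $\bfs W$, and
put $\mathcal Z:=(\tilde\Lambda,\tilde y_f[B])$. These are three
observations of $(\tilde x_j)_j$, to which $\iota$ now refers. By
\eqref{eq:public} and \eqref{eq:outputs}, both
$\iota(\mathcal Z\mid\bfs W)$ and $\iota(\mathcal Z\mid\bfs W')$ are
$O(m\Delta_n)$.

By \eqref{eq:transport}, the entropy of the inputs given $\mathcal Z$ is
at most $5Nm-3N|f|+O(m\Delta_n)$. Hence
$\iota(\mathcal Z)\ge3N|f|-O(m\Delta_n)$. On the other hand, by
Lemma~\ref{lemma:mass}(3),
$$\iota(\bfs W')\le m\big(I(\tilde x;\rho_1(x,\tilde x))+I(x;V_f)\big)
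\le3N|f|+O(m\Delta_n).$$
It follows that
$\iota(\bfs W'\mid\mathcal Z)=\iota(\bfs W')+\iota(\mathcal Z\mid\bfs W')
-\iota(\mathcal Z)=O(m\Delta_n)$. Therefore
$$mI(\tilde x;W'_f\mid W_f)=\iota(\bfs W'\mid\bfs W)
\le\iota(\mathcal Z\mid\bfs W)+\iota(\bfs W'\mid\mathcal Z)=O(m\Delta_n).
\qedhere$$
\end{proof}

\subsection{Unions of sets of outputs}
From now on $F$ is a uniformly random subset of $\{1,\dots,m\}$,
independent of the row $x$ and of $i$. Let $U:=U_F$ be an observation of
$x$, and let $V:=V_F$ be the corresponding function of $U$. The following
lemma allows arbitrary dependence among its sixteen pairs.

\begin{lemma}\label{lemma:union}
Let $x,F_1,V_1,\dots,F_{16},V_{16}$ be jointly distributed so that each
$(x,F_l,V_l)$ has the law of $(x,F,V)$. Let $\vartheta$ be the expected
proportion of $\{1,\dots,m\}$ outside $\bigcup_lF_l$. Then
$$H\big(x[B]\mid(F_l,V_l)_l\big)\le3N\vartheta+O(\Delta_n).$$
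\end{lemma}
\begin{proof}
First fix sets $f_1,\dots,f_{16}$, and let $W'_l$ be independent
observations $W_{f_l}$ of a row $\tilde x$. Take $m$ independent copies of
this system, and use the copies of $\tilde x$ as the inputs of a
butterfly. By \eqref{eq:public}, conditioning on its labels costs
$O(m\Delta_n)$. By \eqref{eq:transport}, the $B$-cosets of the inputs can
then be replaced by those of the outputs. We bound the outputs in $f_l$
by \eqref{eq:outputs}, and each remaining output by $3N$. This gives
\begin{equation}\label{eq:fixed}
H\big(\tilde x[B]\mid(W'_l)_l\big)\le
3N\Big(1-\frac1m\Big|\bigcup_lf_l\Big|\Big)+\sum_le(f_l)+O(\Delta_n),
\end{equation}
where $me(f)$ is the left-hand side of \eqref{eq:outputs}. This holds for
each value of $i$, and the mean of $e(f)$ over $i$ is $O(\Delta_n)$.

Now let $\tilde x$ be a row independent of all the variables in the
statement, and put $\rho:=\rho_1(x,\tilde x)$ and $W_l:=(\rho,V_l)$. Given
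$F_l$, the variable $W_l$ is an observation $W_{F_l}$ of $\tilde x$. Let
$W'_l$ be a further observation $W_{F_l}$ of $\tilde x$, with independent
randomness. Then $W'_l$ is independent of all the other variables given
$(\tilde x,F_l)$, so
$$H\big(\tilde x[B]\mid(F_l,W_l)_l\big)\le
H\big(\tilde x[B]\mid(F_l,W'_l)_l\big)+\sum_lI(\tilde x;W'_l\mid W_l,F_l).$$
The sum is $O(\Delta_n)$ by \eqref{eq:stable}. As $\tilde x$ is independent
of $(F_l)_l$, we may average \eqref{eq:fixed}. So the first term on the
right is at most $3N\vartheta+O(\Delta_n)$.

Finally, $\rho$ and $\tilde x[B]$ determine $x[B]$, and
$I(x,(F_l,V_l)_l;\rho)=I(x;\rho)=O(\Delta)$. We may thus replace
$\tilde x[B]$ by $x[B]$ and remove $\rho$ from the condition, at a cost
$O(\Delta)$.
\end{proof}

\subsection{The role of noncommutativity}
Let $x'$ be a conditionally independent copy of $x$ given $(x[A],F,U)$.
In particular, $x'[A]=x[A]$. Put $c':=x'[B^+]$. The next two lemmas concern
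the part of $x'[B]$ that cannot be computed from $x[B]$ and $c'$.

\begin{lemma}\label{lemma:square}
We have $H(x'[B]\mid x[B],c')\ge N/8-O(\Delta_n)$.
\end{lemma}
\begin{proof}
The mean of $|F|/m$ is $1/2$. By Lemma~\ref{lemma:mass}(1),
\begin{equation}\label{eq:half}
H(x[K]\mid F,U)\le\tfrac12Nc_K+O(\Delta_n),
\end{equation}
with equality up to $O(\Delta_n)$ for complemented $K$. As $A$ and $B^+$
are complements,
$$I(x;c'\mid F,U)=I(x[A];x[B^+]\mid F,U)=O(\Delta_n).$$
So the same estimates hold with $\Xi:=(F,U,c')$ in place of $(F,U)$.

Put $z(K):=H(x'[B]\mid x[K],\Xi)$. If $K\le L$, then
$z(K)\le z(L)+O(\Delta)$. Suppose that $K$ is complemented and splits into
$K_1,K_2$. Then $c_{K_1}+c_{K_2}=c_K+5$, so the estimates above give
$I(x[K_1];x[K_2]\mid x[K],\Xi)=O(\Delta_n)$. By \eqref{eq:common},
$$z(K)\le z(K_1)+z(K_2)+O(\Delta_n).$$

We apply this to the splittings below. The last column gives the
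resulting bound on $z(K)$, up to $O(\Delta_n)$, where $\zeta:=z(A)+z(B)$.
$$\begin{array}{llll}
K&K_1&K_2&\text{bound}\\ \hline
L_1:=\langle a_1,b_2\rangle&\langle a_1\rangle\le A&
\langle b_2\rangle\le B&\zeta\\
L_2:=\langle a_2,b_1\rangle&\langle a_2\rangle\le A&
\langle b_1\rangle\le B&\zeta\\
L_3:=\langle a_1a_2,b_1b_2\rangle&\langle a_1a_2\rangle\le A&
\langle b_1b_2\rangle\le B&\zeta\\
L_4:=\langle a_1b_2,a_2b_1\rangle&\langle a_1b_2\rangle\le L_1&
\langle a_2b_1\rangle\le L_2&2\zeta\\
L_5:=\langle L_3,-1\rangle&L_3&
\langle-a_1a_2b_1b_2\rangle\le L_4&3\zeta\\
G&L_5&L_1&4\zeta
\end{array}$$
The fifth line uses the identity $(a_1b_2)(a_2b_1)=-a_1a_2b_1b_2$. Each of
$L_1,\dots,L_4$ is generated by two commuting involutions and does not
contain $-1$, so it is complemented. The group $L_5$ has complement $L_1$.

By \eqref{eq:half} for $B$ and $B^+$,
$$z(G)=H(x[B]\mid F,U,x[B^+])\ge\tfrac32N-N-O(\Delta_n).$$
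Since $x[A]=x'[A]$ and $c'$ determine $x'$, we have $z(A)=O(\Delta)$. Hence
$z(B)\ge N/8-O(\Delta_n)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lemma:leak}
We have $I(x,x';F,V\mid x[B],c')=O(\Delta_n)$.
\end{lemma}
\begin{proof}
The pair $(x,c')$ determines $x'$, and $F$ is independent of $x$. So the
quantity to be bounded is at most
$$I(x;F,V,c'\mid x[B])+O(\Delta)
=I(x;V\mid x[B],F)+I(x;c'\mid x[B],F,V)+O(\Delta).$$
The first term on the right is $O(\Delta_n)$ by Lemma~\ref{lemma:mass}(3).
The second is at most
$$I(x,U;c'\mid F,V)=H(x[B^+]\mid F,V)-H(x[B^+]\mid x[A],F,U).$$
Here the first entropy is at most $N+O(\Delta_n)$, by
Lemma~\ref{lemma:mass}(2). The second equals
$\frac52N-\frac32N+O(\Delta_n)$, by \eqref{eq:half} for $1$ and $A$.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $n$ be the least integer with $m=2^n\ge10^4N$, so that
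$n=O(\log\log q)$. It suffices to show that $N=O(\Delta_n)$, since then
$\varepsilon_\M(q)=m_0\Delta/N\ge c/(\log\log q)^4$. By (P1), we may assume
that $H(x)\le6N$.

Let $(F_l,V_l)$, for $1\le l\le16$, be conditionally independent copies of
$(F,V)$ given $(x,x')$. For $1\le k\le m$, let $p_k$ be the conditional
probability that $k\in F$ given $(x,x')$. The events $k\in F$ are
independent, so
$$\sum_kI(1_{k\in F};x,x')\le I(F;x,x')\le H(x,x')\le12N.$$
If $p_k\le1/4$, then the conditional entropy of $1_{k\in F}$ is less than
$5/6$. Hence the expected number of $k$ with $p_k\le1/4$ is at most $72N$.
The proportion $\vartheta$ of Lemma~\ref{lemma:union} therefore satisfies
$$\vartheta=\frac1m\sum_k\mathbb E\,(1-p_k)^{16}
\le\Big(\frac34\Big)^{16}+\frac{72N}m<\frac1{48}.$$

Each $(x',F_l,V_l)$ has the law of $(x,F,V)$, so Lemma~\ref{lemma:union}
applies to $x'$. Using conditional independence and
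Lemma~\ref{lemma:leak}, we obtain
\begin{align*}
H(x'[B]\mid x[B],c')
&\le H\big(x'[B]\mid(F_l,V_l)_l\big)+I\big(x,x';(F_l,V_l)_l\mid x[B],c'\big)\\
&\le3N\vartheta+16\,I(x,x';F,V\mid x[B],c')+O(\Delta_n)\\
&\le N/16+O(\Delta_n).
\end{align*}
Comparing this with Lemma~\ref{lemma:square} gives $N/16=O(\Delta_n)$, as
required.
\end{proof}

\subsection{Applications}
\begin{proof}[Proof of Corollary~\ref{coro:sharing}]
Take the access structure whose qualified sets are the spanning sets of
$\M$. By \cite[Theorem 3]{Duality27}, the spanning sets of a loopless
almost entropic matroid of positive rank have perfect schemes with
information ratio arbitrarily close to $1$.

This structure is the port of the free extension $\M^+$ of $\M$ by a
dealer $0$, and every participant lies in a minimal qualified set.
Consider the polymatroids $g$ on $\E\cup\{0\}$ with $g(0)=1$ that satisfy
the linear equations of correctness and privacy. By the
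Brickell--Davenport theorem in its polymatroid form
\cite[Claim 1 and Theorem 18]{Csirmaz21}, the only one with $g(e)\le1$ for
all $e\in\E$ is the rank function of $\M^+$. By Hoffman's error bound for
linear systems \cite{Hoffman52}, each one with $g(e)\le1+\eta$ for all $e$
is within $O(\eta)$ of this rank function.

Now consider a perfect scheme with a uniform secret of $\ell$ bits, whose
largest share alphabet has size $q=2^{(1+\eta)\ell}$. We have $\eta\ge0$, and
we may assume that $\eta\le1$. Applying the above to its entropy function
divided by $\ell$, we get $\varepsilon_\M(q)=O(\eta)$.
Theorem~\ref{th:main} then gives $\eta=\Omega((\log\ell)^{-4})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:kolmogorov}]
We use two standard facts (see \cite{HRSV00} and the proof of
\cite[Theorem 3.3]{Kaced11}). First, for every random vector $S$ and every
$\ell$ there is a tuple of strings with complexities
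$\ell H(S_{\mathcal K})+O(\log\ell)$. Second, for every tuple $(x_e)$ of
joint complexity $\nu$ there is a random vector $S$ with
$H(S_{\mathcal K})=\mathrm C(x_{\mathcal K})+O(\log\nu)$, whose component
$S_e$ takes at most $2^{\mathrm C(x_e)+1}$ values.

Let $\E$ be the ground set of $\M$, and suppose that the statement holds.
Fix a large $\nu_0$. Since $\M$ is almost entropic, the first fact gives,
for large $j$, a tuple whose complexities are within
$2^j\nu_0(\log\nu_0)^{-5}$ of $2^j\nu_0\,r$. Halve it $j$ times. The step at
scale $2^k\nu_0$ adds $O((k+\log\nu_0)^{-6})$ to the relative error, as long
as this error is below $1/2$. These terms add up to
$O((\log\nu_0)^{-5})$.

We thus obtain a tuple with complexities
$\nu_0r+O(\nu_0(\log\nu_0)^{-5})$. By the second fact,
$\varepsilon_\M(q)=O((\log\nu_0)^{-5})$ for some $q$ with
$\log q=(1+o(1))\nu_0$. For large $\nu_0$ this contradicts
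Theorem~\ref{th:main}.
\end{proof}

\section{Conclusions}

The rate $O(1/\log q)$ of algebraic matroids does not hold for almost
entropic matroids in general. For the matroid constructed here, no choice
of distribution brings the error below $c/(\log\log q)^4$. In particular,
the closure of the entropy region on sufficiently many variables admits no
cardinality bound of the form $\exp(\varepsilon^{-O(1)})$ for approximations
of accuracy $\varepsilon$ in the sense of \eqref{eq:eps}.

The exponent $4$ counts the moves in Proposition~\ref{prop:transpose}, and
we have not tried to optimize it. The double logarithm comes from the depth
of the butterfly, so a substantially slower rate would need a further idea.
We do not know whether there is a computable bound, in terms of $|\E|$ and
$\varepsilon$, on the alphabet size that suffices for all almost entropic
matroids.

\end{document}
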